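# A counterexample to the long-time limit in phase-field shape optimization of arbitrarily slow channel flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinze, Kahle and Simon proved that the optimal values of a phase-field shape optimization problem for the planar Navier–Stokes equations converge to the stationary optimal value as the horizon grows. They assume zero boundary data and a body force below a threshold that does not depend on the porous medium, and they expect the result to extend to flows driven by an inflow. We show that the inflow admits no such threshold.

In their channel, without body force, for every viscosity and every positive Poiseuille flux, we construct a bounded Brinkman coefficient with two steady states, one of which is stable. For a suitable target and initial velocity, and a sufficiently high and steep interpolation function, the time-dependent optimal values then stay bounded away from the stationary one. Convergence does hold if the flux is small in terms of the largest Brinkman coefficient.

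**Keywords.** Navier–Stokes equations, phase-field method, long-time behavior, non-uniqueness

**MSC Codes.** 35Q93, 35Q30, 76D55, 76S05

## 1 Introduction

We ask whether long-time optimal design of a channel flow reduces to stationary optimal design when the inflow is slow. On $\Omega=(0,3)\times(0,1)$, a time-independent phase field $\varphi$ is chosen to minimize

$$J_T(\varphi)=\frac1T\int_0^T\!\!\int_\Omega\Big[\frac{1+\varphi}{2}|u-u_d|^2+\beta_\varepsilon(\varphi)|u|^2\Big]dx\,dt+\gamma\mathbb E_\varepsilon(\varphi)$$

subject to

$$\partial_tu+\alpha_\varepsilon(\varphi)u-\mu\Delta u+u\cdot\nabla u+\nabla p=0,\quad \operatorname{div}u=0,\quad u|_{\partial\Omega}=g,\quad u(0)=u_0. \tag{1}$$

Here $g=6Qx_2(1-x_2)e$, with $e=(1,0)$, is the Poiseuille flow of flux $Q>0$, and $\mathbb E_\varepsilon$ is the Ginzburg–Landau energy.

Hinze, Kahle and Simon [HKS26, Theorem 6.1] treat this problem with zero boundary data and a body force. They bound the gap to the stationary optimal value by $C(T^{-1}+T^{-1/2})$. Their smallness condition, Assumption 3.2, involves neither $\varphi$ nor $\alpha_\varepsilon$. This matters because $\alpha_\varepsilon(-1)\to\infty$ as $\varepsilon\to0$. Their computations in Section 7 concern the channel above, and they expect a lifting of the boundary data to transfer the analysis to it.

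**Contribution.** The transfer works if $Q\le c\mu(1+\max\alpha_\varepsilon/\mu)^{-1/2}$ (Proposition 6.1). We prove that the dependence on $\alpha_\varepsilon$ cannot be removed. For all $\mu,Q>0$, some design has two steady states as soon as $\alpha_\varepsilon(-1)$ is large (Theorem 4.6). For suitable data and a steep $\alpha_\varepsilon$, the convergence of the optimal values fails as well (Theorem 6.2).

**Literature Review.** Long-time limits of optimal designs were established for the heat equation in [AMP10, TZZ18] and for weakly forced Navier–Stokes flow in [Sim23, HKS26]. For inhomogeneous boundary data, Garcke and Hecht [GH16] use a set-valued solution operator and prove uniqueness when the solution itself is small. Explicit uniqueness thresholds for a given obstacle appear in [GS20].

The non-uniqueness examples known to us use large data [Gal11, Chapter IX], unbounded domains [GuH24] or outflow conditions [LH19]. We know of none with arbitrarily small Dirichlet data in a fixed bounded channel.

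**Motivation.** In the plane, the Reynolds number of a constriction is its flux divided by $\mu$, whatever its width. One might therefore expect a small $Q/\mu$ to control every design. However, a passive medium can drive a closed circulation whose flux exceeds $Q$ by any factor. We achieve this with a chain of viscous ejectors, an idea suggested by the anomalous far field of a source in a wide wedge [MD80]. Into the resulting fast stream we place a bistable porous grating.

**Outline.** Sections 2 and 3 fix the model and the tools. Section 4 constructs the two steady states. Section 5 chooses the target, and Section 6 compares the optimal values.

## 2 Setup and model

As in [HKS26], let $\Phi_{ad}=\{\varphi\in H^1(\Omega):|\varphi|\le1\}$ and

$$\mathbb E_\varepsilon(\varphi)=\frac1{2c_0}\int_\Omega\frac\varepsilon2|\nabla\varphi|^2+\frac{1-\varphi^2}{2\varepsilon}\,dx .$$

The functions $\alpha_\varepsilon,\beta_\varepsilon$ are nonnegative and Lipschitz on $[-1,1]$. They vanish at $1$ and equal $\bar\alpha,\bar\beta>0$ at $-1$.

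Let $J_s(\varphi,v)$ be the cost with $u$ replaced by a steady solution $v$ of (1). Put $m_T=\inf J_T$ and $m_s=\inf J_s$, where the second infimum runs over all pairs $(\varphi,v)$. Theorems 4.6 and 6.2 establish the following.

**Claim 2.1.** *For all $\mu,Q>0$ there is $\bar\alpha_0$ such that the following hold whenever $\bar\alpha\ge\bar\alpha_0$.*

1. *For every $\alpha_\varepsilon$ with $\alpha_\varepsilon(-1)=\bar\alpha$, some $\varphi\in\Phi_{ad}$ has at least two steady states.*
2. *For all $\varepsilon,\gamma,\bar\beta>0$ and affine $\beta_\varepsilon$, there are $u_0$, $u_d$ and a smooth, concave, nonincreasing $\alpha_\varepsilon$ with $\alpha_\varepsilon(-1)=\bar\alpha$ such that $\liminf_{T\to\infty}m_T>m_s$.*

**Remark 2.2.** Part 1 covers the affine interpolation used in the computations of [HKS26]. Part 2 uses an interpolation that is steep near $\varphi=1$, so it concerns the porous relaxation and says nothing about the sharp-interface problem. The constant $\bar\alpha_0$ is not explicit, and we make no claim about the parameter values computed in [HKS26].

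## 3 Preliminaries and standing assumptions

Throughout, $\mu,Q>0$ are arbitrary. We write $V\subset H^1_0$ and $H\subset L^2$ for the usual solenoidal spaces and take $u_0\in g+H$. Let $\nabla^\perp=(\partial_2,-\partial_1)$ and $b(u,v,w)=\int(u\cdot\nabla v)\cdot w$. For a coefficient $\alpha(x)\ge0$ put

$$\langle F_\alpha(u),w\rangle=\mu(\nabla u,\nabla w)+(\alpha u,w)+b(u,u,w),\qquad \|w\|_\alpha^2=\mu\|\nabla w\|_2^2+(\alpha w,w).$$

A *steady state of $\alpha$* is a $v\in g+V$ with $F_\alpha(v)=0$ in $V^*$. For bounded $\alpha$, the linearization $L=F_\alpha'(v)$ is Fredholm of index zero. We call $v$ *nondegenerate* if $L$ is injective, and *stable* if $\sigma+L$ is injective for all complex $\sigma$ with $\operatorname{Re}\sigma\ge0$. We use the same terms on $\mathbb R^2$, with perturbations in $H^1$.

The contraction principle gives the first lemma.

**Lemma 3.1.** *Let $L$ be invertible, $\mathcal B$ bilinear, and $4\|L^{-1}\|^2\|\mathcal B\|\|r\|<1$. Then Picard iteration converges to a solution of $r+Lx+\mathcal B(x,x)=0$ with $\|x\|\le2\|L^{-1}\|\|r\|$.*

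**Lemma 3.2.** *Let $0\le\alpha_n\rightharpoonup^*\alpha$ in $L^\infty(\Omega)$, and let $v$ be a nondegenerate steady state of $\alpha$.*

1. *For large $n$, the coefficient $\alpha_n$ has a nondegenerate steady state $v_n$, and $v_n\to v$ in $H^1$. It is stable if $v$ is.*
2. *If $v$ is stable, the solutions $u_n$ of (1) with coefficient $\alpha_n$ and initial value $v$ satisfy $\sup_{t\ge0}\|u_n(t)-v\|_2\to0$.*

*Proof.* By compact embedding, multiplication by $\alpha_n-\alpha$ has norm $d_n\to0$ as a map $H^1\to V^*$. Lemma 3.1 gives $v_n$. Suppose $(\sigma_n+L_n)w_n=0$ with $\|w_n\|_2=1$ and $\operatorname{Re}\sigma_n\ge0$. Testing with $\bar w_n$ bounds $\|\nabla w_n\|_2$ and $|\sigma_n|$, so a subsequence converges to an eigenfunction at $v$. This proves part 1.

If $v$ is stable, the analytic semigroup $e^{-tL}$ decays on $H$, because $L$ has compact resolvent. Choose $T_0$ with $\|e^{-T_0L}\|\le\frac14$. The energy estimate bounds $w=u_n-v$ in $L^\infty(t,t+T_0;H)\cap L^2(t,t+T_0;V)$ by $C(\|w(t)\|_2+d_n)$. Treat $w\cdot\nabla w+(\alpha_n-\alpha)u_n$ as a source in $L^2(V^*)$. For $\|w(t)\|_2\le1$ this gives

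$$\|w(t+T_0)\|_2\le\tfrac14\|w(t)\|_2+C(\|w(t)\|_2^2+d_n).$$

Iterating from $w(0)=0$ proves part 2. ∎

## 4 Solutions of the governing equations

### 4.1 A bistable medium in the plane

We first perturb the uniform flow $e$ through the medium $\alpha=1$.

**Proposition 4.1.** *There are $\nu>0$ and a Schwartz function $a$ with $|a|\le\frac12$ such that*

$$(1+\partial_1-\nu\Delta)v+v\cdot\nabla v+a(e+v)+\nabla p=0,\qquad\operatorname{div}v=0\quad\text{in }\mathbb R^2 \tag{2}$$

*has two distinct solutions in $H^2$, the first stable and the second nondegenerate.*

Let $s_0$ be a real polynomial times $e^{-|x|^2}$, to be chosen below. For small $\delta>0$ set $h=\delta^2$, $\nu=h^2$, $Y=x_2/h$ and

$$a=\delta A\cos Y+\delta^2A_0,\qquad A=-(\partial_1+2)s_0,\qquad A_0=\tfrac14(4-\partial_1)s_0^2 .$$

A *profile* is a trigonometric polynomial in $Y$ with coefficients in $H^\infty(\mathbb R^2)$, and $\langle\cdot\rangle$ denotes its mean in $Y$. Insert into (2) the two-scale ansatz

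$$v=\delta h\nabla^\perp[\Sigma(x,x_2/h)]+\delta^2W(x),\qquad\langle\Sigma\rangle=0,\quad\operatorname{div}W=0,$$

and write $S=\Sigma_Y$. The oscillating terms of order $\delta$ and the mean terms of order $\delta^2$ give

$$\begin{aligned}(1+\partial_1-\partial_Y^2+W_2\partial_Y)S+A\cos Y&=0,\\ (1+\partial_1)W+\nabla\bar p+\big(\langle AS\cos Y\rangle+\partial_1\langle S^2\rangle+A_0\big)e&=0.\end{aligned}\tag{3}$$

The *first solution* of (3) is $(S,W)=(s_0\cos Y,0)$. The linearization of (3), with spectral parameter $\sigma$, is

$$\begin{aligned}(\sigma+1+\partial_1-\partial_Y^2+W_2\partial_Y)S'+W_2'S_Y&=f,\\ (\sigma+1+\partial_1)W'+\nabla\bar p'+\big(\langle AS'\cos Y\rangle+2\partial_1\langle SS'\rangle\big)e&=\bar f,\end{aligned}\tag{4}$$

where $\langle S'\rangle=\langle f\rangle=0$ and $\operatorname{div}W'=0$.

**Lemma 4.2.** *For a suitable $s_0$, system (3) has a second solution in profiles, with $W_2\ne0$. At this solution, (4) with $\sigma=0$ is solvable in profiles, and solutions are unique in the class $S',W'\in L^2$, $W_2'\in H^1$.*

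*Proof.* With $S=\operatorname{Re}(se^{iY})$, the first equation reads $(\partial_1+2+iW_2)s=-A$. It implies $\langle AS\cos Y\rangle=-\frac14(\partial_1+4)|s|^2$, so the second equation becomes

$$(1+\partial_1)W+\nabla\bar p=\tfrac14(4-\partial_1)I\,e,\qquad I=|s|^2-s_0^2 .$$

The solution map $W=\mathcal TI$ is the Leray projection composed with convolution by a finite measure. It is therefore bounded on $L^p$ for $1<p<\infty$.

For $I\in L^4$ put $\Theta[I](x)=\int_0^{x_1}(\mathcal TI)_2(y,x_2)\,dy$. Morrey's inequality for the stream function shows that $\Theta[I]$ is continuous, and $\frac12$-Hölder in $x_1$ with constant $C\|I\|_4$. With $\mathcal E=(\partial_1+2)^{-1}$, system (3) reduces to

$$I=\mathcal N(I):=\big|\mathcal E(Ae^{i\Theta[I]})\big|^2-(\mathcal EA)^2\quad\text{in }L^4 .$$

*A trial solution.* Let $J=[-2,-1]\cup[1,2]$ and $I_*=\Lambda e^{-4x_1}1_{\{x_1>0\}}1_J(x_2)$ with $\Lambda>0$. For $x_1<0$ the corresponding pressure is harmonic, and its Fourier transform in $x_2$ is

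$$-\frac\Lambda8e^{|\xi|x_1}\frac{4-|\xi|}{4+|\xi|}\widehat{1_J}(\xi).$$

Suppose $(\mathcal TI_*)_2$ vanishes on $(-1,0)\times\{c\}$. Then so does $\partial_2\bar p$, and by reflection $\bar p$ is even about $x_2=c$. Hence $1_J$ is even about $c$, so $c=0\notin J$.

By compactness of $J$, we can therefore fix $\Lambda$ so large that $\max_{[-1,0]}|\Theta[I_*](\cdot,x_2)|\ge\pi$ for all $x_2\in J$. Let $y(x_2)$ be the largest point of $[-1,0)$ at which $|\Theta[I_*]|=\pi$.

*Choice of $A$.* First try two thin layers:

$$A=1_J(x_2)\,\eta^{-1}e^{-2x_1}\big(1_{(y,y+\eta)}-\tfrac\Lambda41_{(0,\eta)}\big)(x_1).$$

On these layers $e^{i\Theta[I_*]}$ equals $-1$ and $1$ respectively, up to $O(\eta^{1/2})$. Since $(1+\frac\Lambda4)^2-(1-\frac\Lambda4)^2=\Lambda$, we get $\mathcal N(I_*)\to I_*$ in $L^4$ as $\eta\to0$. Moreover,

$$\mathcal N'(I)I'=2\operatorname{Re}\Big(\overline{\mathcal E(Ae^{i\Theta[I]})}\;\mathcal E\big(iAe^{i\Theta[I]}\Theta[I']\big)\Big).$$

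Thus $\|\mathcal N'(I_*)\|=O(\eta^{1/2})$, while $\mathcal N''$ is bounded uniformly in $\eta$. For small $\eta$, the map $\mathcal N$ sends a small ball about $I_*$, not containing $0$, into the ball of half the radius, and $\|\mathcal N'\|\le\frac14$ there.

On bounded sets, $\mathcal N$ depends continuously in $C^1$ on $(1+|x|)A\in L^8$. Hermite functions are dense in the Schwartz space, on which $\partial_1+2$ is invertible. We may therefore replace $A$ by a function of the required form and still have a contraction of that ball. Its fixed point $I$ is nonzero, so $W_2\neq0$.

*Regularity.* Since $|s|\le\mathcal E|A|$, both $s$ and $W$ lie in all $L^p$, $2\le p<\infty$. Suppose they lie in all $W^{n,p}$. Then so do $\partial_1s$, $\partial_1W$ and $\partial_2W_2=-\partial_1W_1$. Differentiating the equation for $s$ gives $s\in W^{n+1,p}$, and then $W\in W^{n+1,p}$.

*Linearization.* For a solution of the homogeneous system (4) we have $S'=\operatorname{Re}(s'e^{iY})$. The function $I'=2\operatorname{Re}(\bar ss')\in L^4$ satisfies $W'=\mathcal TI'$ and $I'=\mathcal N'(I)I'$, so the solution vanishes.

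In general, eliminating $S'$ gives $W_2'=\mathcal KW_2'+\text{data}$. The operator $\mathcal K$ gains one derivative: $\partial_1S'$ is as regular as $W_2'$, and the multiplier from the force to $W'_2$ is $O((1+|k|)^{-1})$. It is compact on $H^1$ because $s$ decays. The Fredholm alternative and bootstrapping finish the proof. ∎

The flows we construct have shear of size $\delta^{-1}$, so energy estimates do not give stability. We use the complex dilations of Aguilar and Combes [AC71].

For $\theta\in\mathbb C$ with $|\theta|\le\frac12$, replace $s_0(x)$ by $s_0(e^\theta x_1,x_2)$, and replace $\partial_1$ by $e^{-\theta}\partial_1$ everywhere, including in $\nabla$, $\nabla^\perp$ and $\operatorname{div}$. For real $\theta$ this is a change of variables. We suppress $\theta$ from the notation and consider three cases:

- **(a)** the second solution, with $\theta=\sigma=0$;
- **(b)** the first solution, with $|\theta|\le\frac12$ and $\sigma=0$;
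- **(c)** the first solution, with $\theta=i/4$, $\operatorname{Re}\sigma\ge0$ and $\operatorname{Im}\sigma\le0$.

The Leray projection $\mathbb P$ remains a bounded multiplier, with $|\mathbb P_{2j}(k)|\le C|k_1|/|k|$. Let $m(k)$ be the symbol of $\sigma+1+\partial_1-\nu\Delta$. In each case $\operatorname{Re}(e^{i\operatorname{Im}\theta}m)\ge c(1+|\sigma|+\nu|k|^2)$. Therefore

$$|m|\asymp1+|\sigma|+|k_1|+h^2|k|^2,\qquad|\mathbb P_{2j}/m|\le\frac{C}{1+|\sigma|+|k|}. \tag{5}$$

For solenoidal $w$, the norm $\|w\|_m=\|m\hat w\|_2$ thus controls the $L^2$ norms of $w$, $\partial_1w$, $\nabla w_2$, $h\nabla w$ and $h^2\nabla^2w$.

In cases (b) and (c), system (4) is uniquely solvable because it is triangular. Indeed $W=0$ and $S_Y=-s_0\sin Y$, so the first equation determines the $\cos Y$ coefficient of $S'$. That coefficient determines $W'$, which determines the rest of $S'$.

We next improve the ansatz in cases (a) and (b). Suppose its residual has oscillating part $O(\delta^j)$ and mean part $O(\delta^{j+1})$, which holds initially with $j=2$. Add

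$$\delta^jh\nabla^\perp[\Sigma']+\delta^{j+1}W'\ \text{ to }v,\qquad \delta^{j+1}\bar p'+\delta^{j+2}\tilde p(x,Y)\ \text{ to }p.$$

At the two leading orders, the residual changes by the left-hand sides of (4), with $S'=\Sigma'_Y$, and by $\tilde p_Y$ in the oscillating second component. Terms quadratic in the correction are of higher order. So $j$ can be raised by one.

Finitely many steps give $v^{app}$ with residual $O(\delta^{10})$ in $L^2$. In $L^\infty$,

$$v_1^{app}=\delta S+O(\delta^2),\quad v^{app}_2=hW_2+O(\delta^3),\quad\partial_1v^{app}=O(\delta),\quad\partial_2v^{app}=\delta^{-1}Be+O(\delta), \tag{6}$$

where $B=\partial_Y(S+\delta S^{(2)})$ and $S^{(2)}$ is the first correction.

**Lemma 4.3.** *In cases (a)–(c), let $v$ be solenoidal with $\|v-v^{app}\|_{H^2}=O(\delta^5)$, and let $L$ be the linearization of (2) at $v$. For small $\delta$ and all solenoidal $w\in H^2$,*

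$$\|w\|_m\le C\delta^{-1}\|\mathbb P(\sigma+L)w\|_2 ,$$

*with $C$ independent of $\delta,\theta,\sigma$.*

*Proof.* Otherwise there is a sequence with $\delta\to0$, $\delta\|w\|_m=1$ and $\mathbb P(\sigma+L)w\to0$ in $L^2$. We pass to subsequences freely. By (6),

$$(\sigma+L)w=m(D)w+hW_2\partial_2w+\delta^{-1}Bw_2e+Rw,\qquad\|Rw\|_2\le C\delta\|w\|_m=C. \tag{7}$$

*A lower bound.* The term $hW_2\partial_2w$ occurs only in case (a). There $|(hW_2\partial_2w,w)|\le Ch\|w\|_2^2$, so testing with $w$ bounds $h\|\nabla w\|_2$ by the $L^2$ norm of the remaining terms. In all cases it follows that $\|w\|_m\le C+C\delta^{-1}\|Bw_2\|_2$. Since $|B|\le\kappa(x)$ for a bounded function $\kappa$ vanishing at infinity,

$$\|\kappa w_2\|_2\ge c>0. \tag{8}$$

*Compactness of $w_2$.* Split $w_2=w^{lo}+w^{hi}$ at frequency $1/(4h)$. Then $\|w^{hi}\|_2\le Ch\|w\|_m=C\delta$, so $\delta^{-1}Bw^{hi}$ is bounded in $L^2$.

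Up to an error $O(h)$ in $L^\infty$, the coefficients of $B$ have spectrum in $|k|\le1/(4h)$. Since $\langle B\rangle=0$, this gives $\|\delta^{-1}Bw^{lo}\|_{H^{-1}}\le C\delta\|w_2\|_2$. Also $\|hW_2\partial_2w\|_{H^{-1}}\le C\delta$. By (5) and (7), we can write $w_2=w'+w''$ with

$$\|(1+|\sigma|+|k|)\hat w'\|_2\le C,\qquad\|w''\|_2\le C\delta(1+\|w_2\|_2).$$

Thus $w_2$ is bounded in $L^2$ and converges in $L^2_{loc}$ to some $W_2'\in H^1$. By (8), $W_2'\ne0$ and $\sigma$ stays bounded.

*The limit.* Let $s'_\pm$ be the weak $L^2$ limits of $\delta w_1e^{\mp iY}$, and put $S'=s_+'e^{iY}+s_-'e^{-iY}$. Let $\zeta\in C_c^\infty$. Testing (7) with $\delta h\nabla^\perp(\zeta e^{\mp iY})$ gives the first equation of (4) with $f=0$.

Next test $(\sigma+L)w$ with $z=\nabla^\perp\partial_1\zeta$, using $\int w\cdot z=-\int w_2\Delta\zeta$. By (6) and $\delta w_2\to0$,

$$\int aw\cdot z-(v\otimes w+w\otimes v):\nabla z\ \longrightarrow\ \int\langle AS'\cos Y\rangle z_1-2\langle SS'\rangle\partial_1z_1 .$$

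Hence

$$(\sigma+1+\partial_1)\Delta W_2'=\partial_1\partial_2\big(\langle AS'\cos Y\rangle+2\partial_1\langle SS'\rangle\big).$$

This identifies $W_2'$ as the second component of the solution of the second equation of (4) with $\bar f=0$. Uniqueness for (4) gives $W_2'=0$, a contradiction. ∎

*Proof of Proposition 4.1.* The operator $\mathbb PL$ is a compact perturbation of $m(D)$, so Lemma 4.3 makes it invertible. Also $\|w\cdot\nabla w'\|_2\le C\delta^{-6}\|w\|_m\|w'\|_m$. In cases (a) and (b), Lemma 3.1 gives exact solutions within $O(\delta^9)$ of $v^{app}$ in $\|\cdot\|_m$, hence within $O(\delta^5)$ in $H^2$. Fix a small $\delta$. By (6), the two solutions at $\theta=0$ have different second components.

The map $w\mapsto(e^{-\theta}w_1,w_2)$ identifies the solenoidal spaces for different $\theta$. In case (b), every step of the construction is then holomorphic in $\theta$ and commutes with real dilations. The same holds for the resulting solution $v_\theta$.

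Fix $\sigma$ as in (c). Near the segment $[0,i/4]$, the operators

$$\mathcal K_\theta w=m(D)^{-1}\mathbb P(v_\theta\cdot\nabla w+w\cdot\nabla v_\theta+aw)$$

are compact on $H^2(\mathbb R^2;\mathbb C^2)$ and holomorphic in $\theta$. For small real $t$, $\mathcal K_{\theta+t}$ is similar to $\mathcal K_\theta$. The nonzero eigenvalues are therefore branches of analytic functions that are constant in the real direction, so they do not depend on $\theta$.

By Lemma 4.3, $-1$ is not an eigenvalue at $\theta=i/4$. It is therefore not one at $\theta=0$, which means that $\sigma+L$ is injective on $H^2$. Eigenfunctions in $H^1$ belong to $H^2$, and conjugation covers $\operatorname{Im}\sigma>0$. ∎

### 4.2 A viscous ejector

Fix a small absolute constant $\vartheta_0<\pi/8$. A *junction* consists of three disjoint solids $K_0,K_1,K_2\subset\mathbb R^2$, each the closure of a connected Lipschitz domain. Outside a disc $B_{R_0}$, their complement must consist of three sectors of half-angle $\vartheta_0$:

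- about the direction $5\pi/4$, between $K_0$ and $K_1$;
- about the direction $3\pi/4$, between $K_1$ and $K_2$;
- about the direction $0$, between $K_0$ and $K_2$.

A function *has values* $(c_0,c_1,c_2)$ if its Hessian lies in $L^2(\mathbb R^2)$ and it equals $c_j$ on $K_j$. Let $\mathcal X$ be the space of functions with values $(0,0,0)$, normed by $\|\Delta\phi\|_2=\|\nabla^2\phi\|_2$. Poincaré's inequality on arcs gives, on every annulus outside $B_{R_0}$,

$$\||x|^{-2}\phi\|_2+\||x|^{-1}\nabla\phi\|_2\le C\vartheta_0\|\nabla^2\phi\|_2\qquad(\phi\in\mathcal X). \tag{9}$$

Let $\omega>0$ be a radial weight that is constant on $B_{R_0}$, equals $|x|$ far out, and satisfies $|\nabla^j\omega|\le C\omega|x|^{-j}$ for $j=1,2$ with an absolute constant.

Each sector carries, for every small flux, a Jeffery–Hamel flow $f(\vartheta)x/|x|^2$. This is an exact no-slip Navier–Stokes flow, obtained from $\mu(f''+4f)+f^2=\text{const}$ by the implicit function theorem. After normalization its profile is $C^1$-close to $\cos2\vartheta-\cos2\vartheta_0$, so it has no interior zero.

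**Lemma 4.4.** *There are a junction and a coefficient $0\le\alpha_c\le C/\operatorname{dist}(\cdot,\bigcup K_j)$, supported in $B_{R_0}$, with the following property. For small $q>0$ there is $\psi_c=\zeta+\phi/\omega$ such that:*

1. *$\zeta$ has values $(0,q,2q)$ and is a Jeffery–Hamel stream function in each sector outside $B_{R_0}$. Also $0\le\zeta\le2q$, $|\nabla^j\zeta|\le Cq\omega^{-j}$ for $j=1,2$, and $\|\phi\|_{\mathcal X}\le Cq$.*
2. *$\langle F_{\alpha_c}(\nabla^\perp\psi_c),\nabla^\perp\chi\rangle$ vanishes for $\chi\in\mathcal X$, and equals a negative constant for $\chi$ with values $(0,0,1)$.*
3. *$\int_{B_r}|\nabla^2\psi_c||w|^2\le Cq\int_{B_r}|\nabla w|^2$ for $r\ge2R_0$ and all $w\in H^1(B_r)$ vanishing on the solids.*

*The same holds for the mirror image of the junction under $x_1\mapsto-x_1$.*

Part 2 says that the stream between $K_0$ and $K_1$ pumps an equal second stream against a pressure difference.

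*Proof.* Write $\mathfrak a(\psi,\chi)=\int\mu\Delta\psi\Delta\chi+\alpha_c\nabla\psi\cdot\nabla\chi$.

*An explicit nozzle.* Use coordinates $x_1+ix_2=\sin(\tau+i\xi)$, and let $D=\{|\tau|<\tau_0\}$ with $\tau_0<\pi/2$. The classical Stokes flow through this hyperbolic nozzle is

$$\chi_*=c_*\int_{-\tau_0}^\tau(\cos2t-\cos2\tau_0)\,dt,\qquad\Delta\chi_*=-4c_*\operatorname{Re}\tan(\tau+i\xi),$$

where $c_*>0$ makes $\chi_*=1$ on the right wall. On both walls, $\operatorname{Im}\tan(\tau+i\xi)$ equals

$$P(\xi)=\frac{\sinh2\xi}{\cosh2\xi+\cos2\tau_0}.$$

As $\tau_0\to\pi/2$, this tends to $\coth\xi$. Fix $\tau_0$ so that $P<-3$ on $[-\frac14,-\frac15]$.

Let $\Psi(\xi)$ be the $C^1$ cubic step from $0$ to $1$ on that interval, and put $\zeta_*=\Psi+(2-\Psi)\chi_*$. Its normal derivative vanishes on $\partial D$. Green's formula, the Cauchy–Riemann equations and $P(\pm\infty)=\pm1$ give

$$\int_D\Delta\zeta_*\Delta\chi_*=4c_*\int(2-\Psi)P'\,d\xi=4c_*\Big(3+\int P\Psi'\,d\xi\Big)<0. \tag{10}$$

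*Attaching two sectors.* Keep $D\cap B_{2R}$, and lead its upper and lower ends through smooth channels into the sectors about $3\pi/4$ and $0$. Choose the channels so that, rescaled by $1/R$, they converge smoothly as $R\to\infty$. Call the resulting domain $D_R$.

Extend $\chi_*,\zeta_*$ from $B_{2R}$ to functions $\tilde\chi,\tilde\zeta$ on $D_R$ with the same constant wall values, zero normal derivatives, and Hessians of size $O(1/R)$ in $L^2(D_R\setminus B_R)$. Let $\chi_R$ minimize $\|\Delta\chi\|_2$ among functions with the wall data of $\tilde\chi$.

Split a test function by a cut-off between the radii $R$ and $2R$. Its inner part is orthogonal to $\tilde\chi$, because $\chi_*$ is biharmonic. Poincaré's inequality on arcs controls its outer part. Hence $\|\Delta(\chi_R-\tilde\chi)\|_2\le C/R$. By (10) we can fix $R$ with $\int\Delta\tilde\zeta\Delta\chi_R<0$.

*Attaching the third sector.* Open a port

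$$\Pi=\{-\tau_1<\tau<-\tau_0,\ -\tfrac14<\xi<-\tfrac15\},\qquad\tau_0<\tau_1<\pi/2,$$

in the left solid. Join its side $\tau=-\tau_1$ by a channel to the sector about $5\pi/4$. This divides the left solid into $K_0$ and $K_1$, and the right solid is $K_2$. Put $\alpha_c=M/\Psi'(\xi)$ on $\Pi$ and $\alpha_c=0$ elsewhere.

Extend $\tilde\zeta$ to a function with values $(0,1,2)$ that equals $\Psi$ on $\Pi$. Let $\chi^M$ minimize $\mathfrak a(\chi,\chi)$ among functions with values $(0,0,1)$. By conformal invariance,

$$\int\alpha_c\nabla\tilde\zeta\cdot\nabla\chi^M=M\iint_\Pi\partial_\xi\chi^M\,d\xi\,d\tau=0 .$$

The function $\chi_R$, extended by constants, is a competitor for every $M$. So as $M\to\infty$, $\chi^M$ converges weakly to the minimizer among functions vanishing on $\Pi$, which is $\chi_R$. Fix $M$ with $\mathfrak a(\tilde\zeta,\chi^M)<0$.

*The nonlinear flow.* Choose any $\zeta$ as in part 1. Its residual on $\mathcal X$ is $O(q)$ and has compact support. We solve for $\phi\in\mathcal X$, testing with $\omega\chi$ for $\chi\in\mathcal X$. By (9),

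$$\mathfrak a(\phi/\omega,\omega\phi)\ge\mu(1-C\vartheta_0)\|\phi\|_{\mathcal X}^2$$

with an absolute constant $C$. This fixes $\vartheta_0$. Moreover, (9) and Sobolev's inequality on dyadic annuli give

$$\|\nabla(\phi/\omega)\|_2+\|\omega^{1/2}\nabla(\phi/\omega)\|_4+\|\omega^{-1}\nabla^2(\omega\phi)\|_2\le C\|\phi\|_{\mathcal X}.$$

In divergence form, the convective terms are therefore bounded by $C(q+\|\phi\|_{\mathcal X})\|\phi\|_{\mathcal X}\|\chi\|_{\mathcal X}$. Lemma 3.1 gives $\phi$ with $\|\phi\|_{\mathcal X}\le Cq$.

Since $\nabla\psi_c\in L^4$, the residual vanishes on all of $\mathcal X$ by density. Its value at $\chi^M$ is $q\,\mathfrak a(\tilde\zeta,\chi^M)+O(q^2)<0$. This proves part 2.

On a dyadic annulus of radius $r$ we have $\|\nabla^2\psi_c\|_2\le Cq/r$ and $\|w\|_4^2\le Cr\|\nabla w\|_2^2$, and the same holds on the central disc. Summing gives part 3. Finally, $\mathfrak a$ is invariant under reflection, so the proof also applies to the mirror image. ∎

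### 4.3 Amplification of the flux

**Proposition 4.5.** *Let $\nu>0$. There are a disc $\mathcal D\subset\Omega$ and constants $c,C>0$ with the following property. For every large integer $N$ and every $\eta>0$, there are $u\in g+V$ and $0\le\alpha\in L^\infty(\Omega)$ such that*

$$u=-Ue,\quad\alpha=\nu U^2/\mu\quad\text{on }\mathcal D,\qquad U=cN,$$

*and, for all $w\in V$,*

$$|\langle F_\alpha(u),w\rangle|\le\eta\|w\|_\alpha,\qquad|b(w,u,w)|\le\tfrac12\|w\|_\alpha^2,\qquad N\|w\|_2\le C\|w\|_\alpha . \tag{11}$$

*Proof.* We prescribe $u$ and then find $\alpha$ by convex duality. Fix $q<Q$ so small that Lemma 4.4 applies, with $Cq\le\mu/4$ in part 3. This choice does not depend on $N$.

**Step 1: a loop.** Let $\Xi$ be a smooth step from $0$ at $t\le0$ to $1$ at $t\ge\frac18$. Take $\Xi'>0$ in between, and $\Xi'$ constant on the middle third. Let $\mathcal C$ be a smooth convex body with

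$$[1,2]\times[\tfrac38,\tfrac58]\subset\mathcal C\subset[\tfrac78,\tfrac{17}8]\times[\tfrac38,\tfrac58].$$

For $\frac12\le x_1\le\frac52$ put

$$\psi^a=Q\,\Xi(x_2)+Nq\big(1-\Xi(\operatorname{dist}(x,\mathcal C))\big).$$

Towards the two ends of $\Omega$, interpolate convexly to the stream function of $g$. The through-flow runs along the bottom, and a flux $Nq$ circulates around $\mathcal C$.

**Step 2: a chain of junctions.** Let $l=1/(8N+8)$ and

$$z_k=\big(\tfrac32-(-1)^k\tfrac l2,\ \tfrac14+(k-1)l\big),\qquad0\le k\le N+1 .$$

Draw the zigzag $z_0z_1\cdots z_{N+1}$. From each $z_k$ draw a horizontal ray, to the right for odd $k$ and to the left for even $k$.

Thicken these edges into thin smooth channels whose walls are graphs over the $x_1$-axis, rounding the corners at $z_0$ and $z_{N+1}$. Near $z_k$, $1\le k\le N$, let the channels be the three sectors of a junction, mirrored for even $k$. The channels divide $[1,2]\times[\frac18,\frac12]$ into solids $O_0,\dots,O_{N+1}$, numbered upwards. The solids $O_{k-1},O_k,O_{k+1}$ meet at $z_k$.

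Define $\psi^z=Q+(k-1)q$ on $O_k$, and $\psi^z=(Q-q)\Xi(x_2)$ for $x_2\le\frac18$. In each channel take $\psi^z$ smooth up to the walls, with $\partial_2\psi^z>0$ inside and $\nabla\psi^z=0$ on the walls. Let it be Jeffery–Hamel near the junctions, and a $C^\infty$ function of $x_2$ alone for $|x_1-\frac32|\ge\frac14$.

In $[1,2]\times[0,\frac12]$ put $\psi^0=\lambda(x_1)\psi^z+(1-\lambda(x_1))\psi^a$, and elsewhere $\psi^0=\psi^a$. Here $\lambda$ is smooth, equals $1$ on $[\frac54,\frac74]$, vanishes near $1$ and $2$, and has $\lambda'\ne0$ where $0<\lambda<1$.

A critical point with $0<\lambda<1$ requires both functions to have plateaus of the same height. This happens only for $O_1$ and $O_{N+1}$. The first joins the outer region $\{\psi^a=Q\}$, which reaches the top wall, and the second joins $\mathcal C$. Enlarge these two solids accordingly, and restrict the others to $\{\lambda=1\}$. Away from the $z_k$, the critical set of $\psi^0$ then consists of the horizontal walls and the connected solids $O_k$.

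**Step 3: a provisional coefficient.** Choose $r$ so that the discs $B_{3r}(z_k)$, $1\le k\le N$, are disjoint, lie in the Jeffery–Hamel zones, and have total area at most $N^{-4}$. Let $\ell_1,\dots,\ell_N$ be small scales, to be fixed in Step 4.

In $B_{2r}(z_k)$, replace $\psi^0$ by $Q+(k-2)q+\zeta((x-z_k)/\ell_k)$, and replace the solids by those of the rescaled junction. Call the result $\psi^1$. Add the rescaled corrections $\phi/\omega$, cut off between the radii $r$ and $2r$, to obtain $\psi$. Put $u=\nabla^\perp\psi$. By (9),

$$(\phi/\omega)\big((\cdot-z_k)/\ell_k\big)\to0\quad\text{in }H^2(B_{3r}(z_k)\setminus B_r(z_k))\quad\text{as }\ell_k\to0. \tag{12}$$

Define $\alpha_0$ on three regions.

- In $B_{2r}(z_k)$, let $\alpha_0=\ell_k^{-2}\alpha_c((x-z_k)/\ell_k)$.
- In $Z=(\frac54,\frac74)\times(\frac58,\frac34)$ we have $u=-\tilde U(x_2)e$, where $\tilde U=Nq\,\Xi'(x_2-\frac58)$ equals $U=cN$ on the middle third. Take $\mathcal D$ there, and let $\alpha_0=(\nu U^3/\mu+\mu\tilde U'')/\tilde U$. Then $-\mu\Delta u+\alpha_0u$ is constant on $Z$, and $\alpha_0\ge c'N^2\ge4|\nabla u|$ for large $N$.
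- On the remaining open set $E$, where $\psi=\psi^0$, let $\alpha_0=N^2+4\|\nabla u\|_{L^\infty(E)}$.

Let $V_0$ consist of the fields in $V$ that vanish on $O=\bigcup O_k$. Lemma 4.4(3) gives $|b(w,u,w)|\le\frac14\|w\|_{\alpha_0}^2$ on $V_0$. The last inequality in (11) holds for $\alpha_0$, by the area bound and $H^1\subset L^4$.

**Step 4: a one-sided estimate.** We claim that, for any $\eta'>0$, the scales can be chosen so that

$$\langle F_{\alpha_0}(u),w\rangle\le\eta'\|\nabla w\|_2\quad\text{for all }w\in V_0\text{ with }w\cdot u\ge0\text{ a.e. in }E. \tag{13}$$

Write $w=\nabla^\perp\chi$ with $\chi\in H_0^2(\Omega)$, and abbreviate the left-hand side to $\mathcal F(\chi)$. The continuous function $\chi$ equals a constant $\chi_k$ on $O_k$, and $\chi_1=0$. In $E$ it is nondecreasing along the gradient lines of $\psi^0$.

Arcs around the junctions give $t_k:=\chi_{k+1}-\chi_k\ge0$. A vertical segment across the bottom stream gives $\chi_0\ge0$, so $\chi_0=0$. The boundary of $E$ consists of gradient lines and critical points. Hence every gradient line in $E$ stays there and accumulates at critical points at both ends. It follows that

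$$0\le\chi\le\textstyle\sum_{k=1}^Nt_k\quad\text{on }\overline E .$$

For $1\le k\le N$ let $X_k=\Xi((\psi^1-Q)/q-k+1)\in H_0^2(\Omega)$. It equals $1$ on $O_j$ for $j>k$ and $0$ for $j\le k$. It has values $(0,0,1)$ at junction $k$, has values $(0,1,1)$ at junction $k+1$, and is constant near the other junctions. Lemma 4.4(2), scaling and (12) give, for small scales,

$$\mathcal F(X_k)\le-c\ell_k^{-2}+C\ell_{k+1}^{-2}+C,\qquad\ell_{N+1}:=1 .$$

In this step the constants may depend on $N$ and $r$, but not on the scales.

The remainder $\chi'=\chi-\sum t_kX_k$ vanishes on all solids. Split it by cut-offs between the radii $2r$ and $3r$.

- Apart from the drag on $E$, the inner parts contribute $o(1)\|\nabla w\|_2$ as $\max\ell_k\to0$. This follows from Lemma 4.4(2) and (12).
- The drag on $E$ and the outer part involve only the fixed function $\psi^0$, whose second derivatives jump only on solid walls. Their force density is piecewise smooth on $E$ and constant on $Z$. Integration by parts bounds their contribution by $C\max_{\overline E}|\chi'|\le C\sum t_k$.

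Altogether,

$$\mathcal F(\chi)\le\sum_{k=1}^Nt_k\big(-c\ell_k^{-2}+C\ell_{k+1}^{-2}+C\big)+o(1)\|\nabla w\|_2 .$$

Choosing $\ell_N,\ell_{N-1},\dots,\ell_1$ successively small proves (13).

**Step 5: the final coefficient.** By the Hahn–Banach formula for the distance to a convex cone, (13) says that

$$\inf\{\|F_{\alpha_0}(u)+\alpha_1u\|_{V_0^*}:0\le\alpha_1\in L^\infty(E)\}\le\eta' .$$

Choose a nearly optimal $\alpha_1$. We have $\alpha_0u\in L^2$, by Hardy's inequality in the ports. So we may truncate $\alpha_0$ at a large height and keep the bounds of Step 3. For small $\eta'$ this gives a bounded coefficient $\alpha_2$ that satisfies the first two inequalities of (11) on $V_0$, with constants $\eta/2$ and $\frac14$.

Finally take $\alpha=\alpha_2+n1_O$, which leaves $F_\alpha(u)$ unchanged. If $\|w_n\|_\alpha=1$ and $n\to\infty$, every weak limit $w$ lies in $V_0$ and has $\|w\|_{\alpha_2}\le1$. The left-hand sides in (11) are weakly continuous, so (11) holds on $V$ for large $n$. ∎

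### 4.4 Two steady states in the channel

**Theorem 4.6.** *For all $\mu,Q>0$ there is a polynomial $\alpha^*$, positive on $\overline\Omega$, with a stable steady state $v^1$ and a nondegenerate steady state $v^2\ne v^1$. Whenever $\alpha_\varepsilon(-1)\ge\max\alpha^*$, some $\varphi\in\Phi_{ad}$ also has two such states.*

*Proof.* Take $\nu$, $a$ and the solutions $\hat v^1,\hat v^2$ from Proposition 4.1, and apply Proposition 4.5. Let $x_0$ be the center of $\mathcal D$, and rescale by

$$x=x_0-\frac{\mu}{\nu U}\tilde x,\qquad u=-U\tilde u.$$

The viscosity becomes $\nu$. We have $u=e$ and $\alpha=1$ on a disc $B_{R_N}$ with $R_N\to\infty$, and $\|w\|_{H^1}\le C\|w\|_\alpha$ uniformly in $N$. Choose $\eta=\eta_N$ so that the rescaled residual tends to zero.

Put $\alpha_N=\alpha+a1_{B_{R_N}}\ge0$. Choose solenoidal $\hat v_N^j\in C_c^\infty(B_{R_N})$ converging to $\hat v^j$ in $H^1$. Then $F_{\alpha_N}(u+\hat v^j_N)\to0$ in the norm dual to $\|\cdot\|_\alpha$. The linearization is $L_N=F_\alpha'(u)+\mathcal K+o(1)$, where

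$$\mathcal Kw=\hat v^j\cdot\nabla w+w\cdot\nabla\hat v^j+aw$$

is compact from solenoidal $H^1(\mathbb R^2)$ to $H^{-1}(\mathbb R^2)$.

Suppose that $\|w_N\|_\alpha=1$ and $(\sigma_N+L_N)w_N\to0$, with $\operatorname{Re}\sigma_N\ge0$ if $j=1$ and $\sigma_N=0$ if $j=2$. Let $w$ be a weak $H^1$ limit. Testing with $\bar w_N$ and using (11) gives $\frac12\le-\operatorname{Re}\langle\mathcal Kw,\bar w\rangle$, so $w\neq0$. Testing with fixed compactly supported fields then shows that $\sigma_N$ is bounded and that $w$ is an eigenfunction at $\hat v^j$. This contradicts Proposition 4.1.

Thus $L_N^{-1}$ is uniformly bounded. Lemma 3.1 gives exact steady states within $o(1)$ of $u+\hat v_N^j$, and they are distinct for large $N$. The same contradiction argument, applied at these exact states, shows that the first is stable and the second nondegenerate.

Undo the scaling and approximate the coefficient weakly-$*$ by positive polynomials. Lemma 3.2 gives $\alpha^*$. If $\bar\alpha\ge\max\alpha^*$, then $\alpha^*$ is a weak-$*$ limit of functions with values in $\{0,\bar\alpha\}$. Each of these is an $L^1$ limit of functions $\alpha_\varepsilon(\varphi)$ with smooth $\varphi\in\Phi_{ad}$. Lemma 3.2 gives the last assertion. ∎

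## 5 The optimization problems

Two steady states for one design do not yet separate the optimal values, since the optimizer may choose another design. We need a target that can be reached cheaply only by coefficients near $\alpha^*$.

Fix $\bar\alpha\ge2\max\alpha^*$ and $\varepsilon,\gamma,\bar\beta>0$. Put $\tilde\gamma=\gamma/(c_0\varepsilon)$ and $d=\|v^1-v^2\|_2$. Give $\mathcal A=\{0\le\alpha\le\bar\alpha\}$ its compact metrizable weak-$*$ topology. By Lemma 3.2, $\alpha^*$ has an open neighborhood $\mathcal U\subset\mathcal A$ such that

$$\alpha\in\mathcal U,\quad u_0=v^1\quad\Longrightarrow\quad\sup_t\|u(t)-v^1\|_2\le d/3. \tag{14}$$

The next lemma identifies a coefficient along gradient lines, as in inverse diffusion problems [Ric81].

**Lemma 5.1.** *There is a coefficient $0\le\alpha_d\le\bar\alpha/2$ with a nondegenerate steady state $u_d$ such that $\|u_d-v^2\|_2\le d/3$ and the following holds. Let*

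$$\mathcal R(\alpha)=\int_\Omega\alpha\,(\bar\beta|u_d|^2+\tilde\gamma).$$

*If $u_d$ is a steady state of $\alpha\in\mathcal A$ and $\mathcal R(\alpha)\le\mathcal R(\alpha_d)$, then $\alpha\in\mathcal U$.*

*Proof.* Let $G_n$ be an open set that contains all horizontal and vertical lines with a rational coordinate, with $|G_n\cap\Omega|\le1/n$. Put $\alpha_n=\alpha^*1_{\Omega\setminus G_n}$. Lemma 3.2 gives nondegenerate steady states $v_n=\nabla^\perp\psi_n\to v^2$, and they are $C^1$ in $\Omega$ by interior regularity.

Since $\alpha^*$ is a polynomial, $v^2$ is real analytic in $\Omega$ [Mor58]. It is nonzero, so its zero set is null. Hence $Z_n=\{v_n=0\}$ satisfies $|Z_n|\to0$.

Suppose $v_n$ is also a steady state of $\alpha\in\mathcal A$, and put $f=\alpha-\alpha_n$. Then $fv_n$ is a gradient, so $\operatorname{div}(f\nabla\psi_n)=0$. The local flow of $\nabla\psi_n$ therefore preserves the measure $f\,dx$, and hence the sign of $f$ almost everywhere. Every nonconstant orbit lies in $G_n$ at arbitrarily small rational times, and $f\ge0$ on $G_n$. Thus $f\ge0$ almost everywhere outside $Z_n$.

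Take $(\alpha_d,u_d)=(\alpha_n,v_n)$. The weight in $\mathcal R$ is at least $\tilde\gamma$, with equality on $Z_n$. So $\mathcal R(\alpha)\le\mathcal R(\alpha_d)$ implies $\int f^+\le\int f^-\le\bar\alpha|Z_n|$. Consequently

$$\|\alpha-\alpha^*\|_1\le\bar\alpha(2|Z_n|+1/n),$$

which forces $\alpha\in\mathcal U$ if $n$ is large. ∎

## 6 Long time behavior of minima

We first record what the energy method of [HKS26] gives after lifting.

**Proposition 6.1.** *There is an absolute constant $c>0$ such that, if $Q\le c\mu(1+\max\alpha_\varepsilon/\mu)^{-1/2}$, then every design has exactly one steady state and $|m_T-m_s|\le C/T$.*

*Proof.* Steady states exist by [GH16, Lemma 4]. Since $g$ solves the unforced Navier–Stokes equations, $w=v-g$ satisfies $\|w\|_\alpha^2=-(\alpha g,w)-b(w,g,w)$. For small $c$ this yields

$$\|\nabla v\|_2\le CQ(1+\max\alpha_\varepsilon/\mu)^{1/2},$$

and therefore $|b(z,v,z)|\le\frac\mu2\|\nabla z\|_2^2$ on $V$. So $\|u(t)-v\|_2$ decays exponentially, uniformly in $\varphi$. This gives uniqueness and $\sup_\varphi|J_T-J_s|\le C/T$. ∎

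For the counterexample, fix a smooth, concave, nondecreasing function $\Gamma$ with $\Gamma(t)=t$ on $[0,\frac12]$ and $\Gamma=1$ on $[2,\infty)$. With $\rho=(1-\varphi)/2$ and $0<\eta\le\frac12$, put

$$\alpha_\varepsilon(\varphi)=\bar\alpha\,\Gamma(\rho/\eta),\qquad\beta_\varepsilon(\varphi)=\bar\beta\rho. \tag{15}$$

**Theorem 6.2.** *Let $\mu,Q,\varepsilon,\gamma,\bar\beta>0$ and $\bar\alpha\ge2\max\alpha^*$. Take $u_0=v^1$, the target $u_d$ of Lemma 5.1, and the interpolation functions (15). For all sufficiently small $\eta$,*

$$\liminf_{T\to\infty}m_T>m_s .$$

*Proof.* In terms of $\rho$,

$$\gamma\mathbb E_\varepsilon(\varphi)=\tilde\gamma\int_\Omega\varepsilon^2|\nabla\rho|^2+\rho(1-\rho).$$

*The stationary value.* Extend $\alpha_d$ by zero, and let $\alpha^r$ be its mollification by an even nonnegative kernel at scale $r=\sqrt\eta$. Then

$$\|\nabla\alpha^r\|_2=o(1/r),\qquad\|\alpha^r-\alpha_d\|_{W^{-1,4}}=o(r).$$

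Indeed, the corresponding $O$-bounds hold uniformly on bounded sets of $L^2$ and $L^4$, and the $o$-bounds hold for smooth functions.

For $w\in V$ we have $u_d\cdot w\in W_0^{1,4/3}$, so $\|F_{\alpha^r}(u_d)\|_{V^*}=o(r)$. By Lemma 3.1, $\alpha^r$ has a steady state within $o(r)$ of $u_d$ in $H^1$. The design $\rho=\eta\alpha^r/\bar\alpha$ has $\alpha_\varepsilon(\varphi)=\alpha^r$, and its tracking and gradient terms are both $o(\eta)$. Hence

$$m_s\le\frac\eta{\bar\alpha}\big(\mathcal R(\alpha_d)+o(1)\big).$$

*The time-dependent value.* If the theorem fails, there are $\eta_n\to0$, $T_n\to\infty$ and designs $\varphi_n$ with

$$J_{T_n}(\varphi_n)\le\frac{\eta_n}{\bar\alpha}\big(\mathcal R(\alpha_d)+o(1)\big). \tag{16}$$

Let $u_n$ be the corresponding flows, with time rescaled to $(0,1)$. Since $\mathbb E_\varepsilon(\varphi_n)\to0$, a subsequence of $\rho_n$ converges almost everywhere to the constant $0$ or $1$. The other two terms of the cost give

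$$u_n-(1-\rho_n)u_d=\rho_nu_n+(1-\rho_n)(u_n-u_d)\to0\quad\text{in }L^2((0,1)\times\Omega).$$

The identity $\int_\Omega u_n\cdot e=3Q$ rules out $\rho_n\to1$. So $\rho_n\to0$ and $u_n\to u_d$ in $L^2((0,1)\times\Omega)$.

Along a further subsequence, $\alpha_n=\bar\alpha\,\Gamma(\rho_n/\eta_n)$ converges in $\mathcal A$ to some $\alpha$. Passing to the limit in (1) with smooth, compactly supported, solenoidal test fields shows that $u_d$ is a steady state of $\alpha$. Since $\Gamma(t)\le t$, (16) gives

$$\mathcal R(\alpha)=\lim\int_0^1\!\!\int_\Omega\alpha_n\big(\bar\beta|u_n|^2+\tilde\gamma(1-\rho_n)\big)\le\mathcal R(\alpha_d).$$

By Lemma 5.1, $\alpha\in\mathcal U$, and so $\alpha_n\in\mathcal U$ for large $n$. Then (14) gives $\|u_n(t)-u_d\|_2\ge d/3$ for all $t$. This contradicts $u_n\to u_d$. ∎

## 7 Conclusion

Let $Q_*(\bar\alpha)$ be the largest flux below which every coefficient $0\le\alpha\le\bar\alpha$ has a unique steady state. Proposition 6.1 and Theorem 4.6 give

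$$c\mu(1+\bar\alpha/\mu)^{-1/2}\le Q_*(\bar\alpha)\longrightarrow0\qquad(\bar\alpha\to\infty).$$

By Theorem 6.2, no smallness condition on $Q/\mu$ alone extends the long-time theorem of [HKS26] to channel flow for all admissible interpolation functions. We have not determined the exact decay rate of $Q_*$, nor whether the optimal values can also separate when $\alpha_\varepsilon$ is affine.
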